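\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calN}{\mathcal N}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kl}{\operatorname{kl}}

\begin{document}

\title{\bf What the Majority Surplus Is Worth:\\ The Exact Detection Boundary for Classifier\\ Two-Sample Tests under Arbitrary Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When one sample is $Q$ times larger than the other, a classifier two-sample test can fit $Q$ balanced classifiers and pool their held-out evidence. With $n$ held-out minority observations, the pooled test of Zhou and Yu (2026) is asymptotically valid if $\log Q=o(n^{1/3})$. It is consistent if, in addition, the classifiers share an advantage $\delta$ over chance with $n\delta^2-\log\log Q\to\infty$. We keep their classifiers and replace the pooling rule. The resulting test is valid in finite samples for every $Q$ and every learner, and it attains the exact minimax detection boundary. Suppose that a fraction $u$ of the classifiers have advantage at least $\delta$ and that the root-mean-square covariance between classifiers is at most $\rho$, where $\rho\ge Q^{-1/2}$. Let $L=\log(1+\min\{\rho^2/u^2,1/u\})$, and let $\ell(\delta)=8\delta^2+O(\delta^4)$ be the optimal function in Pinsker's inequality. For $\delta$ bounded away from $1/2$, the test is consistent whenever $\{n\ell(\delta)-L\}/\sqrt L\to\infty$, without knowing $\delta$, $u$ or $\rho$. In the worst case over learners, this condition is necessary for every test, including tests that use all the raw data. Neither direction restricts the growth of $Q$. In particular, a diverse ensemble detects advantages smaller by a factor $Q^{1/4}$ than a single classifier can.
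\end{abstract}

\section{Introduction}

A fraud investigator may hold a few hundred suspicious transactions and millions of ordinary ones. A study of a rare disease may have few cases and an almost unlimited supply of controls. In deciding whether two such populations differ, the small sample is the scarce resource, and one would like to know how far the large sample can make up for it.

Classifier two-sample tests (C2STs) train a classifier to separate the samples and then check its accuracy on held-out data \citep{lopez,kim}. They apply to any data type for which a classifier is available, and suitable classifiers make them minimax optimal in several models \citep{gerber}. For imbalanced samples, \citet{zhou} introduced EIAD-C2ST. It cuts the majority training sample into $Q$ blocks, fits one balanced classifier per block, and merges the $Q$ normal-approximation $p$-values by a rule for exchangeable $p$-values \citep{gasparin}.

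Their main theorem assumes $\log Q=o(n^{1/3})$, where $n$ is the held-out minority sample size. It gives asymptotic level $\alpha$ for classifiers that are nondegenerate under the null. It gives consistency when the classifiers approximate the errors of one target classifier whose advantage $\delta$ over chance satisfies
\begin{equation}\label{eq:old}
n\delta^2-\log\log Q\to\infty .
\end{equation}
Both conditions on $Q$ become harder to meet as the majority sample grows. The theorem therefore does not show that many blocks are better than one.

Finite-sample validity alone is well understood. It can be obtained by permutation \citep{kim} or by betting \citep{shekhar,pandeva,podkopaev}. \citet{biggs} pool kernel statistics by a permutation-calibrated soft maximum. For unequal samples, \citet{tian} pool scores learned from the large sample and prove validity and consistency against fixed alternatives. \citet{ramdas} attains the optimal growth rate of evidence against each fixed alternative, for every limiting ratio of sample sizes. These results do not give the detection boundary for a growing ensemble of weak, dependent classifiers.

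The closest work on power concerns Gaussian vectors with a sparse mean. \citet{wyt}, extending \citet{collier}, found the minimax testing rate when the Frobenius norm of the covariance has a known bound. In our notation, their rate corresponds to $n\delta^2\asymp\log(1+\rho/u)$, which is the order of our boundary. Their result holds up to constants. Ours identifies the leading term, which is not the Gaussian one, and the width of the transition around it. It also holds for a distribution-free test that knows none of the parameters.

Our main idea is to use the evidence from each classifier on two scales. The evidence has null mean one, so its average detects a few strong classifiers under any dependence. Its square root has null second moment one. Once the constant and linear parts of the square root are removed, its average fluctuates only as much as the classifiers covary. Together with a quadratic statistic for weak signals, these two averages reach the whole boundary. We call the procedure the \emph{Stratified Evidence Classifier Two-Sample Test} (SE-C2ST). We make three contributions.

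\begin{enumerate}[leftmargin=*]
\item \textbf{Validity at every sample size and imbalance ratio.}

SE-C2ST uses the same fitted classifiers as EIAD-C2ST. It has level $\alpha$ with no growth or nondegeneracy condition (Theorem~\ref{thm:size}). A change of rule is needed, because the size of EIAD-C2ST can be arbitrarily close to one when $\log Q\asymp n^{1/3}$ (Proposition~\ref{prop:old}).

\item \textbf{A power guarantee that improves with the majority surplus.}

Theorem~\ref{thm:power} gives prescribed power in finite samples once $n\ell(\delta)\ge L+C\sqrt L$. No target classifier is assumed, and most blocks may be useless or worse than chance. In the setting of \citet{zhou}, condition \eqref{eq:old} becomes $n\delta^2/\rho\to\infty$. One can always take $\rho=1$, and $\rho$ can be as small as $Q^{-1/2}$.

\item \textbf{A matching lower bound for all tests.}

Theorem~\ref{thm:opt} shows that $\{n\ell(\delta)-L\}/\sqrt L\to\infty$ is necessary as well as sufficient for the minimax risk to vanish. Competing tests may use the raw observations, ignore the sample split, and know $(\delta,u,\rho)$.
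\end{enumerate}

Section~\ref{sec:methods} examines the existing rule and constructs the new one. Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the Appendices.

\section{Methods}\label{sec:methods}

We observe independent i.i.d.\ samples of sizes $2n$ and $2m$ from distributions $P_X$ and $P_Y$ on a measurable space $\Omega$, with $m\ge n\ge2$. The null hypothesis is $H_0:P_X=P_Y$. Each sample is split, independently of its values, into a training half and a held-out half. Put $Q=\lfloor m/n\rfloor$.

The majority training half is divided into $Q$ nearly equal blocks. A learning algorithm receives the minority training half, block $q$, and an independent random seed. It returns a classifier $f_q:\Omega\to\{0,1\}$, where $1$ is the minority label. Write
\[
a_q=P_X(f_q=1),\qquad b_q=P_Y(f_q=1),\qquad \Delta_q=(a_q-b_q)/2 .
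\]
The \emph{advantage} $\Delta_q$ equals $1/2$ minus the average of the two class-wise error rates.

\subsection{The Impact of the Number of Blocks}

Let $\hat a_q$ and $\hat b_q$ be the held-out frequencies that estimate $a_q$ and $b_q$. For $Q\ge2$, \citet{zhou} compute
\[
T_q=-\frac{\hat a_q-\hat b_q}{\{\hat a_q(1-\hat a_q)/n+\hat b_q(1-\hat b_q)/m\}^{1/2}},\qquad
p_{\rm IAD}=\min_{1\le k\le l\le Q}\Big(\frac{lC_Q}{k}+1\Big)H_{l,k}.
\]
Here $p_q=\Phi(T_q)$, $C_Q=\log Q+\log\log Q+1$, and $H_{l,k}$ is the harmonic mean of the $k$ smallest among $p_1,\dots,p_l$. Exchanging the training and held-out halves gives a second value of $p_{\rm IAD}$. With the two values ordered as $p_{\min}\le p_{\max}$, their final $p$-value is $p_{\rm EIAD}=\min\{1,3p_{\min},3p_{\max}/2\}$.

The next result shows that both restrictions on $Q$ come from this rule, so a better proof cannot remove them.

\begin{proposition}[Limits of EIAD-C2ST]\label{prop:old}
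Fix $\alpha\in(0,1)$ and let $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item \textnormal{(Size.)} Suppose $\log Q/n^{1/3}\to c\in(0,\infty)$. There are a null distribution and a learner, with $a_q=b_q=3/4$ for all $q$, such that
\[
\liminf\PP(p_{\rm EIAD}\le\alpha)\ge1-\exp\{-(\alpha/6)\exp(c^{3/2}/3)\}.
\]
\item \textnormal{(Power.)} Suppose $\delta\to0$, $n\delta^2\to\infty$ and $n\delta^2=o(\log\log Q)$. There are alternatives and a learner, always returning the same classifier of advantage $\delta$, such that $\PP(p_{\rm EIAD}\le\alpha)\to0$.
\end{enumerate}
\end{proposition}

Part (i) comes from the skewness of studentized statistics. \citet{liushao} found the same effect at the scale $n^{1/3}$ for simultaneous $t$-tests.

\subsection{A Stratified Evidence Classifier Two-Sample Test (SE-C2ST)}

\paragraph{Step 1. (Forming strata.)}
Divide the held-out data into $n$ disjoint strata $(W_{i0},\dots,W_{iQ})$. The point $W_{i0}$ is a minority observation and the other $Q$ points are majority observations. Leftover points are ignored. Define
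\[
\bar f_{iq}=\frac1{Q+1}\sum_{k=0}^Qf_q(W_{ik}),\qquad \xi_{iq}=f_q(W_{i0})-\bar f_{iq},
\]
\[
\hat\gamma_{i,qr}=\frac1{Q+1}\sum_{k=0}^Qf_q(W_{ik})f_r(W_{ik})-\bar f_{iq}\bar f_{ir}.
\]

\paragraph{Step 2. (Measuring the evidence.)}
For weak signals we use a quadratic statistic of the type studied by \citet{chenqin}, together with a normalizer:
\[
S_0=\frac1{nQ}\sum_{q}\sum_{i\ne i'}\xi_{iq}\xi_{i'q},\qquad
V_0=\frac2{(nQ)^2}\sum_{q,r}\sum_{i\ne i'}\hat\gamma_{i,qr}\hat\gamma_{i',qr}.
\]
For stronger signals, take $j\in\{1,\dots,n\}$ and put $s=j/\sqrt n$. Suppressing the dependence on $j$, let
\[
A_{iq}=\frac{1+(e^{s/2}-1)\bar f_{iq}}{\{1+(e^s-1)\bar f_{iq}\}^{1/2}},\qquad
w_{iq}=\frac{e^{s/2}-1}{\{1+(e^s-1)\bar f_{iq}\}^{1/2}},
\]
\[
\psi_{iq}(\tau)=A_{iq}+\tau w_{iq}\xi_{iq},\qquad F_q(\tau)=\prod_{i=1}^n\psi_{iq}(\tau).
\]
Because $f_q$ is binary,
\begin{equation}\label{eq:soft}
\psi_{iq}(1)^2=\frac{e^{sf_q(W_{i0})}}{1+(e^s-1)\bar f_{iq}}
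=\frac{e^{sf_q(W_{i0})}}{(Q+1)^{-1}\sum_ke^{sf_q(W_{ik})}} .
\end{equation}
This is a soft-rank e-value \citep{wangramdas}. Thus $F_q(1)^2$ is the evidence from classifier $q$, and $F_q(1)$ is its square root.

Put $\tau_s=e^{-s/2}$, and give the three points $\tau=1,0,-\tau_s$ the weights $c_1=\tau_s$, $c_0=-(1+\tau_s)$ and $c_{-\tau_s}=1$. These weights annihilate affine functions of $\tau$:
\begin{equation}\label{eq:weights}
\sum_\tau c_\tau=\sum_\tau\tau c_\tau=0,\qquad\sum_\tau|c_\tau|\le4 .
\end{equation}
Define
\[
M_j=\frac1Q\sum_qF_q(1)^2,\qquad S_j=\frac1Q\sum_q\sum_\tau c_\tau F_q(\tau),
\]
\[
V_j=\frac1{Q^2}\sum_{q,r}\sum_{\tau,\tau'}c_\tau c_{\tau'}\prod_{i=1}^n\big(A_{iq}A_{ir}+\tau\tau'w_{iq}w_{ir}\hat\gamma_{i,qr}\big).
\]
For each $j\ge0$, $V_j$ is the second moment of $S_j$ when the minority label is reassigned at random within every stratum; see Appendix~\ref{app:size}.

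\paragraph{Step 3. (Combining scales and orientations.)}
With $x_+=\max(x,0)$ and $0/0=0$, set
\[
E^{(1)}=\frac13\bigg[\frac{(S_0)_+^2}{V_0}+\sum_{j=1}^n\frac1{j(j+1)}\Big\{M_j+\frac{(S_j)_+^2}{V_j}\Big\}\bigg].
\]
Compute $E^{(2)}$ in the same way after exchanging the two halves. Following the averaging rule for e-values \citep{vovk}, SE-C2ST rejects $H_0$ when
\[
p_{\rm SE}:=\min\Big\{1,\frac{2}{E^{(1)}+E^{(2)}}\Big\}\le\alpha .
\]

\subsection{Implementation and Representation Amortization}

Given the held-out predictions, $p_{\rm SE}$ takes $O(nQ^3+n^2Q^2)$ arithmetic operations. It needs no resampling and no additional fits. Our size and power proofs use only that $(f_1,\dots,f_Q)$ is independent of the held-out data. They therefore also cover the representation-amortized classifiers of \citet{zhou}, which share an encoder trained on the whole training half.

\section{Theoretical Properties}\label{sec:theory}

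We first treat size, then power, and finally the lower bound.

\begin{theorem}[Finite-Sample Size of SE-C2ST]\label{thm:size}
For all $m\ge n\ge2$, every learner, and every $\alpha\in(0,1)$, we have $\PP_{H_0}(p_{\rm SE}\le\alpha)\le\alpha$.
\end{theorem}

Power depends on how good the useful classifiers are, how many there are, and how much the classifiers resemble each other. To measure resemblance, hold the fitted classifiers fixed and put
\[
\gamma_{qr}=\max_{P\in\{P_X,P_Y\}}|\Cov_P(f_q,f_r)|,\qquad
\bar\gamma=\Big(\frac1{Q^2}\sum_{q\ne r}\gamma_{qr}^2\Big)^{1/2}.
\]

\begin{definition}[Informative Ensemble]\label{def:inf}
Let $\delta\in(0,1/2)$, $u\in[1/Q,1]$ and $\rho\in[Q^{-1/2},1]$. We write $\calG=\calG(\delta,u,\rho)$ for the training event
\[
\#\{q:\Delta_q\ge\delta\}\ge uQ\qquad\text{and}\qquad\bar\gamma\le\rho .
\]
\end{definition}

The advantages of the other classifiers are unrestricted. The choice $\rho=1$ places no restriction on dependence. The boundary is expressed through
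\[
K=\min\Big\{\frac{\rho^2}{u^2},\frac1u\Big\},\qquad L=\log(1+K),\qquad
\ell(\delta)=\min_{0\le b\le1-2\delta}\kl(b+2\delta,b),
\]
where $\kl(a,b)=a\log(a/b)+(1-a)\log\{(1-a)/(1-b)\}$. The function $\ell$ is Vajda's sharp form of Pinsker's inequality \citep{vajda,fedotov}. It satisfies $\ell(\delta)\ge8\delta^2$, and $\ell(\delta)=8\delta^2+O(\delta^4)$ as $\delta\to0$.

\begin{theorem}[Finite-Sample Power of SE-C2ST]\label{thm:power}
For $\alpha,\beta\in(0,1)$ and $\delta_0\in(0,1/2)$ there is a constant $C_*=C_*(\alpha,\beta,\delta_0)$ with the following property. Let $m\ge n\ge2$, and let $(\delta,u,\rho)$ be as in Definition~\ref{def:inf}, with $\delta\le\delta_0$ and
\begin{equation}\label{eq:new}
n\ell(\delta)\ge L+C_*\sqrt L .
\end{equation}
Then, for every learner and every pair $(P_X,P_Y)$,
\[
\PP(p_{\rm SE}\le\alpha\mid f_1,\dots,f_Q)\ge1-\beta\qquad\text{on }\calG(\delta,u,\rho).
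\]
\end{theorem}

The test does not depend on $(\delta,u,\rho)$, so the theorem may be applied to whichever triple best describes the fitted ensemble.

For a direct comparison, recall the approximation assumption of \citet{zhou}. Uniformly over a class $\Theta$ of alternatives, the class-wise errors of a block classifier are within $o_{\PP}(\delta)$ of those of a target classifier with advantage at least $\delta$. This implies
\begin{equation}\label{eq:approx}
\sup_{\theta\in\Theta}\max_q\PP_\theta(\Delta_q<\delta/2)\to0 .
\end{equation}

\begin{corollary}[Uniform Consistency]\label{cor:cons}
Let $Q\ge2$ vary arbitrarily with $n$, and assume \eqref{eq:approx}. Then $\inf_{\theta\in\Theta}\PP_\theta(p_{\rm SE}\le\alpha)\to1$ under either of the following conditions:
\begin{enumerate}[label=(\roman*)]
\item $n\delta^2\to\infty$;
\item $n\delta^2/\rho\to\infty$ for some $\rho\in[Q^{-1/2},1]$ with $\sup_{\theta\in\Theta}\PP_\theta(\bar\gamma>\rho)\to0$.
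\end{enumerate}
\end{corollary}

Part (i) says that pooling carries no penalty: it matches an exact test on a single block. Part (ii) gives a gain over such a test, since it allows $n\delta^2\to0$.

To state optimality, define the \emph{risk} of a test as the largest probability that the ensemble is informative and the test still accepts. The minimax risk is
\[
R^*=\sup_{\Omega,\ \text{learner}}\ \inf_\varphi\ \sup_{(P_X,P_Y)}\PP\big(\varphi\text{ accepts},\ \calG(\delta,u,\rho)\big).
\]
The learner is blockwise with i.i.d.\ seeds, as in Section~\ref{sec:methods}. The infimum is over all possibly randomized level-$\alpha$ tests. These may use all $2n+2m$ observations, the learner, its seeds, and $(\delta,u,\rho)$.

\begin{theorem}[Exact Detection Boundary]\label{thm:opt}
Fix $\alpha\in(0,1)$ and $\delta_0\in(0,1/2)$. Let $n\to\infty$, with $m\ge n$, $\delta\le\delta_0$, $u$ and $\rho$ varying arbitrarily in their ranges, and put
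\[
\kappa=\frac{n\ell(\delta)-L}{\sqrt L}.
\]
\begin{enumerate}[label=(\roman*)]
\item \textnormal{(Sufficiency.)} If $\kappa\to\infty$, the risk of SE-C2ST tends to zero, uniformly over sample spaces and learners.
\item \textnormal{(Necessity.)} If $\limsup\kappa<\infty$, then $\liminf R^*>0$.
\item \textnormal{(Trivial power.)} If $\kappa\to-\infty$ or $n\delta^2=o(\sqrt L)$, then $R^*\to1-\alpha$.
\end{enumerate}
In particular, $R^*\to0$ if and only if $\kappa\to\infty$.
\end{theorem}

\begin{remark}[Three regimes]
(a) If $K$ is bounded, the condition is $n\delta^2\gg\rho/u$. For constant $u$ and $\rho\asymp Q^{-1/2}$, this reads $\delta\gg n^{-1/2}Q^{-1/4}$.
(b) If $\rho^2\le u\ll\rho$, the transition occurs at $n\ell(\delta)=2\log(\rho/u)$.
(c) If $u\le\rho^2$ and $u\to0$, it occurs at $n\ell(\delta)=\log(1/u)$, and diversity no longer helps.
In (b) and (c) the transition has width of order $\sqrt L$. This includes the case where $Q$ is exponential in $n$ and $\delta$ is fixed, in which $\ell(\delta)$ cannot be replaced by $8\delta^2$.
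\end{remark}

\begin{remark}[A learner that gains from the surplus]\label{rem:hist}
All blocks share the minority training sample, yet $\bar\gamma$ can be small for a standard learner. Let $P_Y$ be uniform on an even number $N$ of symbols, and let $P_X$ be uniform on half of them. Label each symbol by the class in which it occurs more often, breaking ties by fair coins \citep{gerber}. For $\sqrt N\ll n\ll N$, Appendix~\ref{app:cor} shows that $\Delta_q=(1+o_{\PP}(1))\,n/(4N)$ and $\bar\gamma=O_{\PP}(n/N)$. Condition \eqref{eq:old} then requires $n\gg N^{2/3}$. Corollary~\ref{cor:cons}(ii) requires only $n\gg N^{2/3}Q^{-1/6}$.
\end{remark}

\section{Conclusion and Discussion}\label{sec:discussion}

The number of blocks need not limit either the validity or the power of an imbalance-aware classifier test. The detection boundary depends on the advantage, the frequency and the diversity of the fitted classifiers. The imbalance ratio enters only through the ranges $u\ge1/Q$ and $\rho\ge Q^{-1/2}$, both of which widen as $Q$ grows.

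The optimality proved here is minimax. It does not say that SE-C2ST is more powerful than EIAD-C2ST, or than averaging the classifiers' votes, for every learner and alternative. We have not optimized $C_*$, the calibration by Markov's inequality may be conservative, and we report no experiments. The limiting risk inside the transition window, and the width of that window when $\delta\to1/2$, remain open.

\appendix

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

Condition on the classifiers. Independently in each stratum, swap position $0$ with a uniformly chosen position in $\{0,\dots,Q\}$. Let $\EE^*$ denote expectation over these swaps with the data fixed. The quantities $\bar f_{iq}$, $A_{iq}$, $w_{iq}$, $\hat\gamma_{i,qr}$ and $V_j$ are unchanged by the swaps, and
\[
\EE^*\xi_{iq}=0,\qquad\EE^*\xi_{iq}\xi_{ir}=\hat\gamma_{i,qr}.
\]
Independence across strata gives $\EE^*S_j^2=V_j$ for all $j\ge0$. In particular $V_j\ge0$, and $V_j=0$ forces $S_j=0$. By \eqref{eq:soft},
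\begin{equation}\label{eq:unit}
A_{iq}^2+w_{iq}^2\hat\gamma_{i,qq}=\EE^*\psi_{iq}(1)^2=1,
\end{equation}
so $\EE^*M_j=1$. Since $\sum_j1/\{j(j+1)\}\le1$, we obtain $\EE^*E^{(1)}\le1$.

Under $H_0$ the swaps preserve the law of the held-out data, so $\EE E^{(1)}\le1$. The same argument gives $\EE E^{(2)}\le1$. Markov's inequality completes the proof.\qed

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}

Throughout this appendix we condition on classifiers for which $\calG$ holds. The strata are then i.i.d. Constants $c,C>0$ may change from line to line. They depend only on $(\alpha,\beta,\delta_0)$, and not on the choice of $C_*$. Put
\[
I=n\ell(\delta),\qquad d_q=a_q-b_q,\qquad D=\frac nQ\sum_qd_q^2 .
\]
Including the diagonal, $Q^{-2}\sum_{q,r}\gamma_{qr}^2\le\rho^2+1/Q\le2\rho^2$. By Cauchy--Schwarz, for any real $g_1,\dots,g_Q$,
\begin{equation}\label{eq:cs}
\frac1{Q^2}\sum_{q,r}|g_qg_r|\gamma_{qr}\le\sqrt2\,\rho\cdot\frac1Q\sum_qg_q^2 .
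\end{equation}

\subsection{Two Lemmas}

The first lemma shows that a single value of $s$ works for all false-positive rates $b$. Define
\[
\Psi(s,b)=s(b+2\delta)-\log(1-b+be^s).
\]

\begin{lemma}\label{lem:saddle}
Let $\delta\le\delta_0$, let $b_*$ attain the minimum defining $\ell(\delta)$, and put
\[
a_*=b_*+2\delta,\qquad s_*=\log\frac{a_*(1-b_*)}{b_*(1-a_*)}.
\]
Then $\Psi(s_*,b)\ge\ell(\delta)$ for all $b\in[0,1]$. Moreover, with constants depending only on $\delta_0$, we have $a_*,b_*\in[c,1-c]$, $\ 8\delta\le s_*\le C\delta$, and $8\delta^2\le\ell(\delta)\le C\delta^2$.
\end{lemma}

\begin{proof}
The function $b\mapsto\kl(b+2\delta,b)$ is infinite at $0$, and its derivative tends to $+\infty$ at $1-2\delta$. So $b_*$ is interior, and the first-order condition reads
\begin{equation}\label{eq:foc}
s_*=\frac{a_*}{b_*}-\frac{1-a_*}{1-b_*}=\frac{2\delta}{b_*(1-b_*)} .
\end{equation}
The middle expression equals $(e^{s_*}-1)/(1-b_*+b_*e^{s_*})$. Hence $\partial_b\Psi(s_*,b_*)=0$. Since $\Psi$ is convex in $b$, we get $\Psi(s_*,b)\ge\Psi(s_*,b_*)=\ell(\delta)$.

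Apply this with $b=(1-2\delta_0)/2$, for which $b+2\delta\le1-b$. It gives $0\le\Psi(s_*,b)\le-bs_*-\log b$, so $s_*\le s_1:=b^{-1}\log(1/b)$. Solving $\partial_b\Psi(s_*,b_*)=0$ gives $b_*=1/s_*-1/(e^{s_*}-1)$. This function of $s_*$ extends continuously to $[0,s_1]$, with values in $(0,1/2]$. Thus $b_*\in[c,1/2]$, and $a_*\in[c,1-c]$ because $0\le s_*\le s_1$.

The bounds on $s_*$ now follow from \eqref{eq:foc}. Finally, $\ell(\delta)\le\Psi(s_*,0)=2\delta s_*$, and the lower bound on $\ell$ is Pinsker's inequality.
\end{proof}

The second lemma collects moment bounds. We drop the stratum index when it is irrelevant.

\begin{lemma}\label{lem:moments}
Suppose $s=j/\sqrt n\le s_1+1$ and $\tau\in[-\tau_s,1]$. Then
\begin{enumerate}[label=(\alph*)]
\item $\psi_q(\tau)\ge0$ and $\psi_q(0)\le1$;
\item $|\EE w_q\xi_q|\le Cs|d_q|$ and $\EE\psi_q(\tau)^2\le1+Cs|d_q|$;
\item $|\Cov(\psi_q(\tau),\psi_r(\tau))|\le Cs^2\gamma_{qr}$;
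\item $\EE V_0\le C\rho^2$ and $\EE V_j\le Cj^4\rho^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\psi_q(1)>0$ and $w_q\xi_q\le e^{s/2}A_q$. So the affine function $\psi_q$ is nonnegative at both ends of $[-\tau_s,1]$. Also $A_q\le1$ by \eqref{eq:unit}.

(b) View $w_q\xi_q$, $\psi_q(\tau)$ and $\psi_q(\tau)^2$ as functions of the independent bits $x_k=f_q(W_k)$, $0\le k\le Q$. The weight $w_q$ is $O(s)$, and so are the derivatives of $A_q$ and $w_q$ with respect to $\bar f_q$. Therefore flipping $x_0$ changes each of the three functions by at most $Cs$, and flipping any other bit changes it by at most $Cs/Q$.

If $x_0$ had mean $b_q$, the bits would be i.i.d. Averaging over swaps would then give $\EE w_q\xi_q=0$ and, by \eqref{eq:unit},
\[
\EE\psi_q(\tau)^2=\EE(A_q^2+\tau^2w_q^2\hat\gamma_{qq})\le1 .
\]
Changing the mean of $x_0$ from $b_q$ to $a_q$ changes both expectations by at most $Cs|d_q|$.

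(c) Reveal $W_0,\dots,W_Q$ in order. Every function of one bit is affine, so the $k$th martingale increment of $\psi_q(\tau)$ has the form $B_{qk}\{f_q(W_k)-\EE f_q(W_k)\}$. Here $B_{qk}$ depends only on earlier points, $|B_{q0}|\le Cs$, and $|B_{qk}|\le Cs/Q$ for $k\ge1$. The covariance equals
\[
\sum_{k=0}^Q\EE(B_{qk}B_{rk})\Cov\big(f_q(W_k),f_r(W_k)\big),
\]
which gives the bound.

(d) The quantity $\hat\gamma_{qr}$ is a Lipschitz function of the stratum averages of $f_q$, $f_r$ and $f_qf_r$. Each average is within $CQ^{-1/2}$ of its $P_Y$-mean in $L^1$. Hence $\EE|\hat\gamma_{qr}|\le\gamma_{qr}+C\rho$. The bound on $\EE V_0$ follows by independence of the strata.

For $j\ge1$, put $x_{qr}=\EE A_qA_r$ and $y_{qr}=\EE w_qw_r\hat\gamma_{qr}$. Then
\[
\EE V_j=\frac1{Q^2}\sum_{q,r}\sum_{\tau,\tau'}c_\tau c_{\tau'}(x_{qr}+\tau\tau'y_{qr})^n .
\]
Cauchy--Schwarz and \eqref{eq:unit} give $|x_{qr}|+|y_{qr}|\le1$. Expand the power in $\tau\tau'$ about zero. The constant and linear terms cancel by \eqref{eq:weights}, and the remainder has modulus at most $n^2y_{qr}^2/2$. Since $|y_{qr}|\le Cs^2(\gamma_{qr}+\rho)$ and $ns^2=j^2$, the claim follows.
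\end{proof}

\subsection{Completion of the Proof}

It suffices to show that $E^{(1)}\ge2/\alpha$ with probability at least $1-\beta$.

\paragraph{Step 1. (Large total signal.)}
The vector $(\xi_{iq})_q$ has mean $Q(Q+1)^{-1}(d_q)_q$. Its covariances are bounded in modulus by $\gamma_{qr}$, because $(Q^2+Q)/(Q+1)^2\le1$. Split $S_0$ into its constant, linear and quadratic parts in the centered vectors. These parts are uncorrelated, and \eqref{eq:cs} gives
\[
\EE S_0\ge\frac D8,\qquad
\Var S_0\le\frac{4n}{Q^2}\sum_{q,r}|d_qd_r|\gamma_{qr}+\frac2{Q^2}\sum_{q,r}\gamma_{qr}^2\le6\rho D+4\rho^2 .
\]
Suppose $D\ge C_0\rho$ for a sufficiently large constant $C_0$. By Chebyshev's inequality, Markov's inequality and Lemma~\ref{lem:moments}(d), we have $S_0\ge D/16$ and $V_0\le C\rho^2$ with probability at least $1-\beta$. Then $(S_0)_+^2/V_0\ge6/\alpha$, as required. Fix such a $C_0$, and assume from now on that
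\begin{equation}\label{eq:smallD}
D<C_0\rho .
\end{equation}

\paragraph{Step 2. (Choice of scale.)}
On $\calG$ we have $D\ge4un\delta^2\ge cuI\ge cuC_*\sqrt L$. Also $\rho/u\le\max(\sqrt K,K)$. Thus \eqref{eq:smallD} implies
\[
\frac{\max(\sqrt K,K)}{\sqrt{\log(1+K)}}\ge cC_* .
\]
The left side is bounded when $K$ ranges over a bounded subset of $(0,\infty)$. By taking $C_*$ large, we can therefore make $K$ exceed any prescribed constant. The same holds for $Q$, since $Q\ge1/u\ge K\ge L$. In particular we may assume $L\ge1$. Then $I\ge C_*$, and $n\ge cI$ is also as large as we wish. Since $(I-L)/\sqrt I$ increases with $I$, condition \eqref{eq:new} gives
\begin{equation}\label{eq:gap}
\frac{I-L}{\sqrt I}\ge\frac{C_*}{\sqrt{1+C_*}} .
\end{equation}
Choose $j=\lceil s_*\sqrt n\rceil$ and $s=j/\sqrt n$. Lemma~\ref{lem:saddle} gives $s\le s_1+1$, $j\le C\sqrt I$ and $s\le C\delta$. For large $C_*$ we also have $j\le n$.

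\paragraph{Step 3. (Evidence from the good classifiers.)}
Call $q$ \emph{good} if $d_q\ge2\delta$. We have $\EE\bar f_q=b_q+d_q/(Q+1)$. For good $q$, Jensen's inequality and \eqref{eq:soft} give
\begin{align*}
\EE\log\psi_q(1)^2
&\ge sb_q-\log(1-b_q+b_qe^s)+d_q\Big(s-\frac{e^s-1}{Q+1}\Big)\\
&\ge\Psi(s,b_q)-C\delta^2/Q .
\end{align*}
The second inequality uses that the coefficient of $d_q$ is nonnegative for large $Q$.

Next, $\partial_s\Psi(0,b)=2\delta$ and $\partial_s^2\Psi\ge-1/4$, so $\partial_s\Psi(s,b)\ge-s/4$. As $0\le s-s_*\le n^{-1/2}$, Lemma~\ref{lem:saddle} yields $n\Psi(s,b_q)\ge I-j/4$. Each term $\log\psi_{iq}(1)^2$ lies in $[-s,s]$, so $\log F_q(1)^2$ has variance at most $j^2$. By Chebyshev's inequality, each good $q$ satisfies
\[
\log F_q(1)^2\ge I-CI/Q-Cj
\]
with probability at least $1-\beta/8$. Using $L\le Q$, $j\le C\sqrt I$ and \eqref{eq:gap}, we find
\[
I-CI/Q-Cj-L=(I-L)(1-C/Q)-CL/Q-Cj\ge Bj,
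\]
where the constant $B$ can be made arbitrarily large by increasing $C_*$. Apply Markov's inequality to the number of good indices that fail. With probability at least $1-\beta/4$,
\begin{equation}\label{eq:good}
F_q(1)^2\ge Ke^{Bj}\quad\text{for at least $uQ/2$ good indices }q .
\end{equation}

If $K=1/u$, then \eqref{eq:good} gives $M_j\ge e^{Bj}/2$. For large $B$ this exceeds $6j(j+1)/\alpha$ for every $j\ge1$, and the proof is complete. It remains to treat $K=\rho^2/u^2$.

\paragraph{Step 4. (Controlling the other classifiers.)}
Write $R_q=\sum_\tau c_\tau F_q(\tau)$, and let $\calN=\{q:ns|d_q|\le1\}$. No good index lies in $\calN$, because $2ns\delta\ge2ns_*\delta\ge I>1$. By Markov's inequality and \eqref{eq:smallD}, the fraction of indices outside $\calN$ is at most $j^2D\le Cj^2\rho$. Lemma~\ref{lem:moments}(a) gives $R_q\ge\tau_sF_q(1)-2$. Hence, on the event \eqref{eq:good},
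\begin{equation}\label{eq:outside}
\frac1Q\sum_{q\notin\calN}R_q\ge c\rho e^{Bj/2}-Cj^2\rho .
\end{equation}

Now let $q\in\calN$ and put $\mu_q(\tau)=\EE\psi_q(\tau)$. Lemma~\ref{lem:moments}(b) gives $\mu_q(\tau)^2\le\EE\psi_q(\tau)^2\le1+C/n$. Expand the product about its mean:
\[
F_q(\tau)=\mu_q(\tau)^n+\mu_q(\tau)^{n-1}\sum_i\{\psi_{iq}(\tau)-\mu_q(\tau)\}+G_q(\tau).
\]
Here $G_q(\tau)$ collects the terms with at least two centered factors. We consider the three parts in turn.

The function $\mu_q$ is affine and nonnegative on $[-\tau_s,1]$, so $\mu_q^n$ is convex there. Therefore $\sum_\tau c_\tau\mu_q(\tau)^n\ge0$.

By \eqref{eq:weights}, $\sum_\tau c_\tau\{\psi_{iq}(\tau)-\mu_q(\tau)\}=0$. In the linear part of $R_q$ we may thus replace $\mu_q(\tau)^{n-1}$ by $g_q(\tau)=\mu_q(\tau)^{n-1}-\mu_q(0)^{n-1}$. The mean value theorem and Lemma~\ref{lem:moments}(b) give $|g_q(\tau)|\le Cns|d_q|$. By Lemma~\ref{lem:moments}(c), \eqref{eq:cs} and \eqref{eq:smallD},
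\[
\Var\Big(\frac1Q\sum_{q\in\calN}g_q(\tau)\sum_i\psi_{iq}(\tau)\Big)\le Cns^2\rho\cdot j^2D\le Cj^4\rho^2 .
\]

For the last part, fix $\tau$ and $q,r\in\calN$. Let $x=\mu_q(\tau)\mu_r(\tau)$ and $y=\Cov(\psi_q(\tau),\psi_r(\tau))$. Both $|x|$ and $|x+y|$ are at most $1+C/n$. Products of centered factors over different sets of strata are orthogonal. Taylor's theorem and Lemma~\ref{lem:moments}(c) therefore give
\[
|\EE G_q(\tau)G_r(\tau)|=|(x+y)^n-x^n-nx^{n-1}y|\le Cn^2y^2\le Cj^4\gamma_{qr}^2 .
\]
So $Q^{-1}\sum_{q\in\calN}G_q(\tau)$ has variance at most $Cj^4\rho^2$.

Altogether, $Q^{-1}\sum_{q\in\calN}R_q$ has nonnegative mean and variance at most $Cj^4\rho^2$. It is at least $-Cj^2\rho$ with probability at least $1-\beta/4$. By Lemma~\ref{lem:moments}(d), $V_j\le Cj^4\rho^2$ with probability at least $1-\beta/4$. Combining these events with \eqref{eq:outside}, we have, with probability at least $1-\beta$,
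\[
\frac{(S_j)_+^2}{V_j}\ge\frac{(ce^{Bj/2}-Cj^2)_+^2}{Cj^4}.
\]
For large $B$, the right side exceeds $6j(j+1)/\alpha$ for every $j\ge1$. Hence $E^{(1)}\ge2/\alpha$.\qed

\section{Proof of Theorem~\ref{thm:opt}}

Part (i) follows from Theorem~\ref{thm:power}, since $\beta$ is arbitrary. For (ii) and (iii) we may pass to a subsequence on which $L$ is bounded or tends to infinity. Rejecting at random shows that $R^*\le1-\alpha$. In each case below we construct a learner, and then let $\varphi$ be an arbitrary level-$\alpha$ test.

\subsection{The Case $L\to\infty$}

We use a truncated second-moment argument, as in \citet{ingster}. The learner is designed so that the information in the training half is already spent in producing the ensemble.

Here $n\delta^2=o(\sqrt L)$ implies $\kappa\to-\infty$. Passing to a further subsequence, assume that $\kappa$ converges in $[-\infty,\infty)$. Put $x=0$ if the limit is finite, and $x=-\kappa/2$ otherwise. Since $\kappa\ge-\sqrt L$, eventually $0\le x\le\sqrt L/2$. With $I=n\ell(\delta)$, set
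\[
h=I-x\sqrt L,\qquad H=\lfloor K/L^3\rfloor,\qquad J=\lfloor He^h/L\rfloor .
\]
Then $J\to\infty$ and $\log J=h+L-O(\log L)$.

\emph{The distributions.} Let $\Omega=\{0,1\}^{\mathbb N}$, and take $a_*,b_*,s_*$ from Lemma~\ref{lem:saddle}. Under $\PP_0$, all coordinates of all observations are independent Bernoulli$(b_*)$. Under $\PP_k$, for $1\le k\le J$, coordinate $k$ of the minority observations is Bernoulli$(a_*)$ instead. Let $\lambda_k$ and $\lambda_k'$ be the log-likelihood ratios of $\PP_k$ to $\PP_0$ for the minority training and held-out halves. Under $\PP_k$ they are i.i.d., with mean $I$ and variance $ns_*^2a_*(1-a_*)\asymp I$. Define
\[
B_k=\{\lambda_k\ge h,\ \lambda_k+\lambda_k'\le h+L-\sqrt L\},\qquad \pi=\PP_k(B_k).
\]
The value of $\pi$ does not depend on $k$.

\emph{The learner.} Form the list $\{k\le J:\lambda_k\ge h\}$, and empty it if it has more than $H$ entries. Return the coordinate map $z\mapsto z_k$ with probability $Lu$ for each $k$ on the list. This is possible because $HLu\le L^{-2}$. With the remaining probability, return a coordinate chosen uniformly from $\lceil L/\rho^2\rceil$ fixed coordinates beyond $J$.

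Distinct coordinates have covariance zero. Two blocks choose the same coordinate with probability at most $HL^2u^2+\rho^2/L\le2\rho^2/L$. Hence $\PP_k(\bar\gamma>\rho)\le2/L$.

For $l\ne k$, Markov's inequality gives $\PP_k(\lambda_l\ge h)\le e^{-h}$. The list is therefore emptied with probability at most $Je^{-h}/H\le1/L$. If $B_k$ holds and the list is kept, the number of blocks choosing coordinate $k$ is Binomial$(Q,Lu)$, given the data. Each of these classifiers has advantage $\delta$. Since $uQ\ge1$, there are at least $uQ$ of them with probability tending to one. Thus $\PP_k(B_k\setminus\calG)\to0$, uniformly in $k$.

\emph{The risk.} Let $Z=J^{-1}\sum_ke^{\lambda_k+\lambda_k'}\mathbf 1_{B_k}$. Under $\PP_0$ its summands are i.i.d., have mean $\pi\le1$, and are bounded by $e^{h+L-\sqrt L}=o(J)$. So $\Var_0Z\to0$, and
\begin{align*}
\max_k\PP_k(\varphi\text{ accepts},\,\calG)
&\ge\frac1J\sum_k\PP_k(\varphi\text{ accepts},\,B_k)-o(1)\\
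&=\EE_0\big[Z\,\mathbf 1\{\varphi\text{ accepts}\}\big]-o(1)\ \ge\ (1-\alpha)\pi-o(1),
\end{align*}
uniformly in $\varphi$.

It remains to bound $\pi$. With $N_1=(\lambda_k-I)/\sqrt L$ and $N_2=(\lambda_k'-I)/\sqrt L$,
\[
B_k=\{N_1\ge-x,\ N_1+N_2\le-\kappa-x-1\}.
\]
If $\kappa\to-\infty$, then $N_1$ and $N_2$ have bounded variance and $x=-\kappa/2\to\infty$. Hence $\pi\to1$. If $\kappa$ has a finite limit, then $I/L\to1$. By Lindeberg's theorem, along a further subsequence $(N_1,N_2)$ converges to a pair of independent nondegenerate normal variables. Hence $\liminf\pi>0$. This proves (ii) and (iii) when $L\to\infty$.

\subsection{The Case of Bounded $L$}

Here $\kappa\to-\infty$ is impossible. Put $v=\min(1,\rho/u)$. Since $\sqrt L\le\sqrt K\le\rho/u$ and $L$ is bounded, $\sqrt L=O(v)$. Thus $n\delta^2=O(v)$ in (ii), and $n\delta^2=o(v)$ in (iii). For a number $\omega\ge2$ to be chosen, set
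\[
u'=\min(1,\omega u),\qquad\eta=\sqrt v/\omega,\qquad t=4\delta/\eta .
\]
Then $nt^2=16\omega^2n\delta^2/v$. Our choices of $\omega$ will keep this bounded, so $t\to0$.

An observation is a sequence of independent signs $z_0,z_1,\dots$. For $k\ge1$, the sign $z_k$ has mean $\eta$ if $k$ is odd and mean $0$ if $k$ is even. Under $\PP_0$, $z_0$ has mean $0$ in both samples. Under $\PP_1$, it has mean $t$ in the minority sample and mean $0$ in the majority sample.

The learner ignores the data and returns $\mathbf 1\{z_0z_k=1\}$. The index $k$ is odd with probability $u'$. Given its parity, it is uniform on $\lceil\omega^2/\rho^2\rceil$ positive integers. Under $\PP_1$, an odd index gives advantage $t\eta/4=\delta$. Two distinct odd indices give a covariance of modulus at most $\eta^2$, and any other pair of distinct indices gives covariance zero.

Let $k_q$ be the index chosen by block $q$. Let $\calG'$ be the event that at least $uQ$ of the $k_q$ are odd and
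\[
\frac1{Q^2}\sum_{q\ne r}\big(\eta^4\mathbf 1\{k_q,k_r\text{ odd}\}+\mathbf 1\{k_q=k_r\}\big)\le\rho^2 .
\]
This event depends only on the seeds, and it implies $\calG$ under $\PP_1$. The left side of the display has mean at most $2\rho^2/\omega^2$. Markov's and Chebyshev's inequalities show that $\calG'$ fails with probability at most $2/\omega^2+\omega/(\omega-1)^2\le5/\omega$. So the event $\mathcal A=\{\varphi\text{ accepts}\}\cap\calG'$ has $\PP_0(\mathcal A)\ge1-\alpha-5/\omega$.

A direct calculation gives $\EE_0(d\PP_0/d\PP_1)=(1-t^2)^{-2n}$. For (ii), take $\omega=10/(1-\alpha)$. By Cauchy--Schwarz, $\PP_1(\mathcal A)\ge\PP_0(\mathcal A)^2(1-t^2)^{2n}$, which is bounded away from zero. For (iii), let $\omega\to\infty$ so slowly that $nt^2\to0$. The chi-square divergence of $\PP_0$ from $\PP_1$ then tends to zero, so $\PP_1(\mathcal A)\ge1-\alpha-o(1)$.\qed

\section{Proof of Proposition~\ref{prop:old}}

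The definitions give
\begin{equation}\label{eq:sandwich}
C_Q\min_qp_q\le p_{\rm IAD}\le\min_q(qC_Q+1)p_q,\qquad
\min(1,p_{\min})\le p_{\rm EIAD}\le3p_{\min}.
\end{equation}

(i) Let every observation be a sequence of independent Bernoulli$(3/4)$ coordinates. The learner returns a coordinate chosen uniformly from the first $Q^3$. With probability tending to one the $Q$ choices are distinct. We condition on distinct choices, so that $p_1,\dots,p_Q$ are i.i.d.

Put $\sigma^2=3/16$, $g=1/(2\sigma)=2/\sqrt3$ and $Z=\sqrt n(\hat a_q-3/4)/\sigma$. A standardized coordinate has third moment $-g$. Cram\'er's moderate deviation theorem \citep[Chapter VIII]{petrov} states in this case that, uniformly for $0\le z\le An^{1/6}$ with $A$ fixed,
\[
\PP(Z>z)=(1+o(1))\,\Phi(-z)\exp\{-gz^3/(6\sqrt n)\}.
\]

The event $|\hat b_q-3/4|\le1/n$ is independent of $Z$ and has probability at least $1-n/Q\to1$. If $Z>z\ge0$, then $\hat a_q(1-\hat a_q)\le\sigma^2(1-gz/\sqrt n)$. On both events, for $z\asymp n^{1/6}$,
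\[
-T_q\ge\frac{z-1/(\sigma\sqrt n)}{\{1-gz/\sqrt n+4/(3Q)\}^{1/2}}\ge z+\frac{gz^2}{2\sqrt n}-O(n^{-1/2}).
\]
Given $y\asymp n^{1/6}$, take $z=y-gy^2/(2\sqrt n)+n^{-1/3}$. The right side then exceeds $y$ for large $n$. Mills' ratio gives $\Phi(-z)/\Phi(-y)=\exp\{gy^3/(2\sqrt n)+o(1)\}$. Hence, uniformly over such $y$,
\[
\PP\{p_q\le\Phi(-y)\}\ge(1-o(1))\,\Phi(-y)\exp\{gy^3/(3\sqrt n)\}.
\]

Apply this with $\Phi(-y)=v_q:=\alpha/\{3(qC_Q+1)\}$, for $\sqrt Q\le q\le Q$. In this range $(1-o(1))\log Q\le y^2\le(2+o(1))\log Q$, and $\sum_qv_q\to\alpha/6$. Since $g>1$,
\[
\liminf\sum_q\PP(p_q\le v_q)\ge(\alpha/6)\exp(c^{3/2}/3).
\]
By \eqref{eq:sandwich}, each event $\{p_q\le v_q\}$ implies rejection. Independence gives the stated bound.

(ii) Let $P_Y$ be Bernoulli$(1/2)$, let $P_X$ be Bernoulli$(1/2+2\delta)$, and let every $f_q$ be the identity. In each orientation all the $p_q$ coincide, and $T_q=O_{\PP}(\sqrt n\,\delta)$. Thus $\log(1/p_q)=O_{\PP}(n\delta^2)=o_{\PP}(\log C_Q)$, so $C_Qp_q\to\infty$ in probability. By \eqref{eq:sandwich}, the power tends to zero.\qed

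\section{Proofs of Corollary~\ref{cor:cons} and Remark~\ref{rem:hist}}\label{app:cor}

Part (i) of the corollary is part (ii) with $\rho=1$. By \eqref{eq:approx} and Markov's inequality, $\calG(\delta/2,1/2,\rho)$ holds with probability tending to one, uniformly over $\Theta$. For this triple, $L\le4\rho^2$, so $L+C_*\sqrt L\le(4+2C_*)\rho$. Also $n\ell(\delta/2)\ge2n\delta^2$. Theorem~\ref{thm:power} with $\delta_0=1/4$ therefore applies eventually, for every $\beta>0$.

For the remark, let $\varepsilon_z=1$ on the support of $P_X$ and $\varepsilon_z=-1$ elsewhere. Then
\[
4N\Delta_q=\sum_z\varepsilon_z\{2f_q(z)-1\}.
\]
Of the $2n$ points used to train $f_q$ (we take $m=Qn$), all but $O_{\PP}(n^2/N)=o_{\PP}(n)$ are alone on their symbol. The minority points contribute $n+o_{\PP}(n)$ to the sum. The majority points contribute $o_{\PP}(n)$, and the coins contribute $O_{\PP}(\sqrt N)=o_{\PP}(n)$. This gives the claim about $\Delta_q$.

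Each $f_q$ agrees with an independent fair labeling outside at most $2n$ symbols, whose mass is at most $4n/N$ under either distribution. The covariance of two independent fair labelings has second moment $O(1/N)$. Hence $\EE\bar\gamma^2=O(n^2/N^2)$. Since $n^3/N^2\gg n/N$, Corollary~\ref{cor:cons}(ii) applies as soon as $n^3/N^2\gg Q^{-1/2}$.\qed

\begin{thebibliography}{99}

\bibitem[Biggs et~al.(2023)]{biggs}
F.~Biggs, A.~Schrab, and A.~Gretton. MMD-FUSE: Learning and combining kernels for two-sample testing without data splitting. \emph{Advances in Neural Information Processing Systems}, 36, 2023.

\bibitem[Chen and Qin(2010)]{chenqin}
S.~X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Annals of Statistics}, 38:808--835, 2010.

\bibitem[Collier et~al.(2017)]{collier}
O.~Collier, L.~Comminges, and A.~B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Annals of Statistics}, 45:923--958, 2017.

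\bibitem[Fedotov et~al.(2003)]{fedotov}
A.~A. Fedotov, P.~Harremo\"es, and F.~Tops{\o}e. Refinements of Pinsker's inequality. \emph{IEEE Transactions on Information Theory}, 49:1491--1498, 2003.

\bibitem[Gasparin et~al.(2025)]{gasparin}
M.~Gasparin, R.~Wang, and A.~Ramdas. Combining exchangeable $p$-values. \emph{Proceedings of the National Academy of Sciences}, 122, 2025.

\bibitem[Gerber et~al.(2023)]{gerber}
P.~R. Gerber, Y.~Han, and Y.~Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085, 2023.

\bibitem[Ingster and Suslina(2003)]{ingster}
Y.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Kim et~al.(2021)]{kim}
I.~Kim, A.~Ramdas, A.~Singh, and L.~Wasserman. Classification accuracy as a proxy for two-sample testing. \emph{Annals of Statistics}, 49:411--434, 2021.

\bibitem[Liu and Shao(2014)]{liushao}
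W.~Liu and Q.-M. Shao. Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. \emph{Annals of Statistics}, 42:2003--2025, 2014.

\bibitem[Lopez-Paz and Oquab(2017)]{lopez}
D.~Lopez-Paz and M.~Oquab. Revisiting classifier two-sample tests. \emph{International Conference on Learning Representations}, 2017.

\bibitem[Pandeva et~al.(2022)]{pandeva}
T.~Pandeva, T.~Bakker, C.~A. Naesseth, and P.~Forr\'e. E-valuating classifier two-sample tests. arXiv:2210.13027, 2022.

\bibitem[Petrov(1975)]{petrov}
V.~V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.

\bibitem[Podkopaev and Ramdas(2023)]{podkopaev}
A.~Podkopaev and A.~Ramdas. Sequential predictive two-sample and independence testing. arXiv:2305.00143, 2023.

\bibitem[Ramdas(2026)]{ramdas}
A.~Ramdas. Log-optimal two-sample testing by betting. arXiv:2611.19062, 2026.

\bibitem[Shekhar and Ramdas(2021)]{shekhar}
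S.~Shekhar and A.~Ramdas. Nonparametric two-sample testing by betting. arXiv:2112.09162, 2021.

\bibitem[Tian et~al.(2026)]{tian}
X.~Tian, Z.~Zhou, L.~Peng, and F.~Liu. LOTTERY: Learning from reference-only samples in two-sample testing under size asymmetry. arXiv:2606.08460, 2026.

\bibitem[Vajda(1970)]{vajda}
I.~Vajda. Note on discrimination information and variation. \emph{IEEE Transactions on Information Theory}, 16:771--773, 1970.

\bibitem[Vovk and Wang(2021)]{vovk}
V.~Vovk and R.~Wang. E-values: Calibration, combination and applications. \emph{Annals of Statistics}, 49:1736--1754, 2021.

\bibitem[Wang and Ramdas(2022)]{wangramdas}
R.~Wang and A.~Ramdas. False discovery rate control with e-values. \emph{Journal of the Royal Statistical Society, Series B}, 84:822--852, 2022.

\bibitem[Wang et~al.(2024)]{wyt}
Y.~Wang, P.~Yang, and A.~B. Tsybakov. Minimax estimation of functionals in sparse vector model with correlated observations. arXiv:2407.14778, 2024.

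\bibitem[Zhou and Yu(2026)]{zhou}
G.~Zhou and X.~Yu. From imbalance to evidence: Deep nonparametric testing for complex data under severe sample imbalance. arXiv:2610.12946, 2026.

\end{thebibliography}

\end{document}
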